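# THE LEAST TRIMMED SQUARES ON AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## The exact order of the remainder in the asymptotic representation

The least trimmed squares fit is compared with its classical linear approximation for an arbitrary nonrandom design of any rank $p$. The errors are i.i.d., with a bounded symmetric unimodal density which is regular at the trimming point. The truncated mean square distance between the two fits is at most a constant times $\sum_i\ell_i^{3/2}$, where the $\ell_i$ are the leverages. If $p/n$ is below a constant, it is also at least a constant times this sum. The constants depend only on the error distribution and the trimming proportion.

*Keywords:* robust regression, least trimmed squares, asymptotic linearity, leverage, increasing dimension

*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

Víšek [14] proved $\sqrt n$-consistency of the least trimmed squares (LTS) of Rousseeuw [12] by linearizing the normal equations. He assumed a fixed number of regressors, with bounded fourth moments and convergent empirical distributions. This paper determines the accuracy of that linearization without such conditions.

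Consider the model
$$Y_i=x_i^T\beta^0+e_i,\qquad i=1,\dots,n .$$
The matrix $X$ with rows $x_i^T$ is any nonrandom $n\times p$ matrix of rank $p\ge1$. Its column space is $V$, the orthogonal projection on $V$ is $\Pi$, and the leverages are $\ell_i=\Pi_{ii}$. Indicators are written $I\{\cdot\}$.

**Definition 1.** Let $\alpha\in(0,1)$ and $h=\lfloor(1-\alpha)n\rfloor\ge1$. The estimator $\hat\beta$ is any measurable minimizer, over $R^p$, of the sum of the $h$ smallest squared residuals.

**Assumptions $\mathcal A$.** *The errors are i.i.d. with a bounded symmetric density $f$, nonincreasing on $[0,\infty)$. For the point $u$ given by $P(|e_1|\le u)=1-\alpha$, the density is positive and Lipschitz in a neighbourhood of $u$, and*
$$\kappa=1-\alpha-2uf(u)>0 .$$

These assumptions hold throughout. They follow from Assumptions $\mathcal A$ of [14]. Put
$$\psi(x)=xI\{|x|\le u\},\qquad \hat v=X(\hat\beta-\beta^0),\qquad \tilde v=\kappa^{-1}\Pi\psi(e),$$
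where functions act on vectors coordinatewise. Thus $\tilde v$ is the classical linear approximation of $\hat v$. Further put
$$D(v)=\sum_{i=1}^n\min(v_i^2,1),\qquad \Lambda=\sum_{i=1}^n\ell_i^{3/2}.$$
The truncation reflects the fact that LTS ignores how badly a trimmed case is fitted. When $D(v)<1$, we have $D(v)=\|v\|^2$. We shall prove
$$c\,\Lambda\ \le\ E\,D(\hat v-\tilde v)\ \le\ C\,\Lambda. \tag{1}$$
The upper bound holds for every design, and the lower bound for every design with $p\le cn$.

The expansions of LTS in [3, 14, 15] concern fixed $p$ and regressors satisfying moment conditions. For a regular design with fixed $p$, (1) gives a remainder of order $n^{-3/4}$ in $\hat\beta$. This order is familiar from M-estimators with monotone discontinuous scores [10]. Work on increasing dimension, begun by Huber [9], includes convex losses [8] and smooth redescending losses [13], under conditions on the design. Rates without expansions are known for the Huber estimator when $V$ contains no nearly sparse vector [6]. They are also known for $\rho$-estimators on general designs, up to a logarithmic factor [2]. I know of no earlier two-sided bound of the form (1) for a high-breakdown estimator.

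The proof has two main steps. First, each vector of $V$ is described by a short random code. This uses the change of measure familiar from PAC-Bayesian analysis [1], and a leave-one-out argument for sampled leverages as in [4]. Second, the dependence between $\tilde v$ and the residuals near $\pm u$ is removed by symmetrizing the cases in order of their distance from the trimming point. One-sided symmetrization with an offset appears in [11].

**Conventions.** Positive constants $c,C$ depend only on $f$, $\alpha$ and parameters declared fixed. Further dependence is shown by a subscript. We have $p^{3/2}n^{-1/2}\le\Lambda\le p$. Hence $\lambda_i=\ell_i+1/n$ satisfies
$$\sum\lambda_i^2+\sum\lambda_i^{3/2}\le C\Lambda .$$

Let $\rho_s(x)=\min(x^2,s^2)$ and
$$G(t)=E\rho_u(e_1-t)-E\rho_u(e_1)=\int_0^u2x\,[P(|e_1|\le x)-P(|e_1-t|\le x)]\,dx .$$
This function is even and nondecreasing in $|t|$, and $G'(t)=-2E\psi(e_1-t)=2\kappa t+o(t)$. So $G(t)\ge c_0\min(t^2,u^2)$, where $c_0>0$ is unchanged by rescaling the errors. Rescaling changes $D$ by at most a constant factor. In proving (1) we may therefore assume
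$$u\le 1/8,\qquad P(|e_1|>1/2)\le c_0/32. \tag{2}$$
Fix $t_0\in(0,u/8]$ such that $f$ is Lipschitz and at least $f(u)/2$ on $[u-2t_0,u+2t_0]$.

Let $\theta(x)=\max(-1,\min(x,1))$, so that $D(w)=\|\theta(w)\|^2$. The letter $U$ stands either for $V$ or for the line spanned by $\mathbf 1=(1,\dots,1)^T$. In both cases the projection $\Pi_U$ has diagonal entries at most $\lambda_i$.

A random quantity $Z(w)$ is called **negligible** if, for every $\varepsilon>0$,
$$E\,Z(w)\le\varepsilon\,E\,D(w)+C_\varepsilon\Lambda$$
for all measurable functions $w=w(e)$ with values in $U$. When $Z$ is odd in $w$, the bound is automatically two-sided.

## ESTIMATES UNIFORM OVER THE COLUMN SPACE

The first two lemmas are proved in the Appendix.

**Lemma 1.** Let $\varepsilon\in(0,1/4]$ and $t\in(0,1]$. There is a measurable map $w\mapsto a(w)\in[0,2]^n$ on $U$ such that, with $B(w)=\varepsilon^2D(w)+C_\varepsilon\Lambda$,
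$$a_i\ge I\{w_i\ge t\},\qquad \sum a_i\le\#\{i:w_i>(1-2\varepsilon)t\}+t^{-9/5}B(w). \tag{3}$$
If a bounded random vector $Z$ satisfies $E\exp\langle y,Z\rangle\le1$ for all $y\in[0,2]^n$, then every random $w\in U$ satisfies
$$E\langle a(w),Z\rangle\le t^{-4/5}E\,B(w). \tag{4}$$

**Lemma 2.** Let $|\xi_i|\le1$ and $E\exp\langle y,\xi\rangle\le\exp(\|y\|^2/2)$ for all $y\in R^n$. Then $\langle\xi-\Pi_U\xi,\theta(w)\rangle$ is negligible. If also the $\xi_i$ are uncorrelated and $E\xi_i^2\le K\sqrt{\lambda_i}$ for a fixed $K$, then $\langle\xi,\theta(w)\rangle$ is negligible.

In both lemmas $w$ may depend arbitrarily on the other random vector. We shall use Lemma 1 together with the elementary inequality
$$\int_0^1t\,\big[\#\{w_i>(1-2\varepsilon)t\}-\#\{w_i\ge t\}\big]\,dt\le C\varepsilon D(w). \tag{5}$$

**Remark 1.** Let $g(e_i,t)\in[0,1]$ have mean $\bar g(t)\le Kt$. The vector with coordinates $Z_i=\frac\varepsilon4[g(e_i,t)-(1+\varepsilon)\bar g(t)]$ satisfies the hypothesis of Lemma 1. Therefore
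$$E\sum I\{w_i\ge t\}g(e_i,t)\le(1+\varepsilon)\bar g(t)\,E\#\{w_i>(1-2\varepsilon)t\}+C\varepsilon^{-1}t^{-4/5}EB(w). \tag{6}$$
By (5), the sum $\sum_i\int_0^1I\{w_i\ge t\}[g(e_i,t)-\bar g(t)]\,dt$ is negligible.

We need similar estimates when each error is shifted by a linear statistic of all the errors.

**Definition 2.** A vector $m$ with $m_i=\sum_jg_{ij}(e_j)$ is an *admissible shift* if $Eg_{ij}(e_j)=0$ and, for a fixed $K$,
$$\sum_j\|g_{ij}\|_\infty^2\le K\lambda_i,\qquad \|g_{ii}\|_\infty\le K\lambda_i .$$
A superscript $\circ$ means that the term $j=i$ is omitted.

Thus $m_i^\circ$ is independent of $e_i$. By Hoeffding's inequality, $E|m_i|^k\le C_k\lambda_i^{k/2}$, and the same holds for $m_i^\circ$. In particular $E\#\{|m_i|>\varepsilon\}\le C_\varepsilon\Lambda$.

Let $d_i=\pm e_i\pm u$, with a fixed choice of signs. Let $e'$ be an independent copy of $e$, and define $d_i'$ from it in the same way. Let $\tau_i$ be the smallest integer power of 2 which is at least $\min(|d_i|,|d_i'|)$. For an admissible $m$ put
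$$A_i(\tau)=\tfrac12\sum_{j\ne i}I\{\tau_j\le\tau\}\,[g_{ij}(e_j)-g_{ij}(e_j')],\qquad \bar m_i=m_i^\circ-A_i(\tau_i),$$
$$\eta_i=|m_i-\bar m_i|,\qquad z_i=d_i-m_i,\qquad z_i'=d_i'-m_i .$$

**Assertion 1.**

(i) Let $\chi$ be a measurable function with values in $\{0,1\}$, and put $\chi_i=\chi(d_i,\bar m_i)$, $\chi_i'=\chi(d_i',\bar m_i)$. The variables $\chi_i-\chi_i'$ are uncorrelated and satisfy the first hypothesis of Lemma 2. For $\varepsilon\in(0,1]$ and $y\in[0,2]^n$,
$$E\exp\Big\{\frac\varepsilon8\sum y_i[\chi_i-(1+\varepsilon)\chi_i']\Big\}\le1 .$$
The same holds with $\chi_i$ and $\chi_i'$ interchanged.

(ii) We have $P(\tau_i\le2|\bar m_i|)\le C\sqrt{\lambda_i}$. For every $K'>0$,
$$E\,\eta_i\,I\{\min(|z_i|,|z_i'|)\le K'\eta_i\}\le C_{K'}\lambda_i^{3/2}. \tag{7}$$

*Proof.* (i) Condition on the unordered pairs $\{e_j,e_j'\}$. Their orientations are independent and fair, and $\bar m_i$ depends only on the orientations of pairs with $\tau_j>\tau_i$. Reveal the orientations in order of decreasing $\tau_j$. Then $(\chi_i,\chi_i')$ is exchangeable given the past, so the $\chi_i-\chi_i'$ are martingale differences bounded by 1. The exponential inequality follows by successive conditioning, since $e^x+e^{-(1+\varepsilon)x}\le2$ for $0\le x\le\varepsilon/4$.

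(ii) The pair $(m_i^\circ,A_i(\tau))$ is independent of $(e_i,e_i')$, and $P(\tau_j\le\tau)\le C\tau$. Expanding moments of sums of independent centred variables gives
$$EA_i(\tau)^2\le C\lambda_i\min(\tau,1),\qquad E\,A_i(\tau)^2\big[(m_i^\circ)^2+A_i(\tau)^2\big]\le C\lambda_i^2\tau .$$
Below, $\tau$ runs over the integer powers of 2. By Chebyshev's inequality,
$$P(\tau_i\le2|\bar m_i|)\le C\sum_\tau\tau\min(1,\lambda_i/\tau^2)\le C\sqrt{\lambda_i}.$$

Now consider the event $|z_i|\le K'\eta_i$. The argument for $z_i'$ is identical. If $|A_i(\tau_i)|\le\lambda_i$, then $\eta_i$ and $|d_i-m_i^\circ|$ are at most $C\lambda_i$, and the contribution to (7) is at most $C\lambda_i^2$. Otherwise both are at most $C|A_i(\tau_i)|$, and
$$\tau_i/2<|d_i|\le|m_i^\circ|+C|A_i(\tau_i)| .$$
Integrating over $d_i$, we bound this contribution by
$$C\sum_\tau E\Big[A_i(\tau)^2\min\Big(1,\frac{(m_i^\circ)^2+A_i(\tau)^2}{\tau^2}\Big)\Big]\le C\sum_\tau\lambda_i\tau\min(1,\lambda_i/\tau^2)\le C\lambda_i^{3/2}.\qquad\square$$

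**Lemma 3.** Let $m$ be an admissible shift.

(a) For a fixed bounded interval $J$, the following sum is negligible:
$$\sum_i\int_0^1I\{w_i\ge t\}\,[I\{z_i\in tJ\}-P(d_1\in tJ)]\,dt .$$

(b) For every $K'>0$, with $C$ independent of $K'$,
$$E\sum|\theta(w_i)|\,I\{|z_i|\le K'|\theta(w_i)|\}\le CK'\,ED(w)+C_{K'}\Lambda .$$

(c) The sum $\sum\theta(w_i)[I\{0<d_i\le m_i\}-f(u)\max(m_i,0)]$ is negligible. Either inequality in the indicator may be strict or weak.

(d) With $c_1=f(u)/144$,
$$E\int_0^{t_0}\big(c_1nt-\#\{0<z_i<t\}\big)_+\,dt\le C\Lambda .$$

*Proof.* Put
$$R_t=\#\{i:\eta_i>\varepsilon t,\ \min(|z_i|,|z_i'|)\le K't+\eta_i\}.$$
By (7), $E\int_0^\infty R_t\,dt\le C_{\varepsilon,K'}\Lambda$.

(a) Let $J^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $J$, and take $K'$ with $J^1\subset[-K',K']$. Use $\chi(d,m)=I\{d-m\in tJ^\varepsilon\}$. Except for the indices counted by $R_t$, we have $I\{z_i\in tJ\}\le\chi_i$ and $\chi_i'\le I\{z_i'\in tJ^{2\varepsilon}\}$. The vector $a$ of Lemma 1 is a function of $e$, so (4) and Assertion 1 yield
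$$E\sum I\{w_i\ge t,\ z_i\in tJ\}\le(1+\varepsilon)E\sum a_iP(z_i'\in tJ^{2\varepsilon}\mid e)+\frac8\varepsilon t^{-4/5}EB(w)+4ER_t .$$
Moreover,
$$P(z_i'\in tJ^{2\varepsilon}\mid e)\le P(d_1\in tJ)+Ct\,(\varepsilon+I\{|m_i|>\varepsilon\}).$$
This follows from the Lipschitz condition when $t$ and $|m_i|$ are both small, and from boundedness of $f$ otherwise. Insert (3), integrate over $t$ and use (5).

(b) For $x\ge0$ we have $xI\{|z|\le K'x\}\le2\int_0^xI\{|z|\le2K't\}\,dt$. Apply (a) to $w$ and $-w$, with tolerance $\varepsilon=K'$.

(c) Take $\chi(d,m)=I\{0<d\le m\}$. Then $\sum\theta(w_i)(\chi_i-\chi_i')$ is negligible by Assertion 1 and Lemma 2.

Replacing $\bar m_i$ by $m_i$ changes $\chi_i$ only if $|z_i|\le\eta_i$, and
$$|\theta(w_i)|I\{|z_i|\le\eta_i\}\le|\theta(w_i)|I\{|z_i|\le\varepsilon|\theta(w_i)|\}+\varepsilon^{-1}\eta_iI\{|z_i|\le\eta_i\}.$$
By (b) and (7), the total change is negligible. The same holds for $\chi_i'$, where conditioning on $e$ replaces (b).

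Finally, $E[\chi(d_i',m_i)\mid e]=f(u)\max(m_i,0)+O(m_i^2)$, and $\sum|\theta(w_i)|m_i^2\le\varepsilon D(w)+\varepsilon^{-1}\sum m_i^4$.

(d) Take $\chi(d,m)=I\{t/3\le d-m\le2t/3\}$, $\varepsilon=1/9$ and $K'=1$. Let $\chi_i''=I\{4t/9\le z_i'\le5t/9\}$ and $\pi_i=E(\chi_i''\mid e)$. If $|m_i|\le t_0$, then $\pi_i\ge8c_1t$. Put
$$Z_1=\sum(\chi_i'-2\chi_i),\qquad Z_2=\sum(\pi_i/2-\chi_i'').$$
Assertion 1 gives $Ee^{Z_1/8}\le1$, and conditional independence gives $Ee^{Z_2}\le1$. Hence $Ee^{(Z_1+Z_2)/16}\le1$. Also
$$2\#\{0<z_i<t\}\ge\tfrac12\sum\pi_i-Z_1-Z_2-3R_t .$$
The expected integrand in (d) is therefore at most $C(e^{-cnt}+ER_t+E\#\{|m_i|>t_0\})$. Integrate and use $1/n\le\Lambda$. $\square$

## THE EXACT ORDER OF THE REMAINDER

For $v\in V$, let $L(v)$ be the sum of the $h$ smallest values of $(e_i-v_i)^2$, and let $T(v)$ be the $h$th smallest value of $|e_i-v_i|$. For $x\ge0$ put
$$L_x(v)=\sum\rho_x(e_i-v_i)-(n-h)x^2 .$$
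Its derivative in $x$ is $2x(h-\#\{|e_i-v_i|\le x\})$ almost everywhere. So it is nondecreasing up to $x=T(v)$ and nonincreasing afterwards, and its maximum is $L(v)$.

We linearize the trimming point as well:
$$s=u+\frac{(1-\alpha)n-\#\{|e_i|\le u\}}{2nf(u)},\qquad\Omega_0=\{|s-u|\le t_0\}.$$
Hoeffding's inequality gives $nP(\Omega_0^c)\le C\Lambda$. Put
$$r=e-\tilde v,\qquad m_i^\pm=\tilde v_i\pm(s-u),\qquad \mu_i=|\tilde v_i|+|s-u| .$$
Both $m^+$ and $m^-$ are admissible. Let $\mu_i^\circ$ be $\mu_i$ with the contribution of $e_i$ omitted from both linear statistics, so that $|\mu_i-\mu_i^\circ|\le C\lambda_i$. Define
$$z_i^\pm=r_i\mp s=(e_i\mp u)-m_i^\pm,$$
$$J_i^+=I\{e_i\le u+m_i^+\}-I\{e_i\le u\},\qquad J_i^-=I\{e_i<-u+m_i^-\}-I\{e_i<-u\},$$
and $\Xi^\pm=J^\pm-f(u)m^\pm$. Lemma 3(c), applied to $(d,m)$ and $(-d,-m)$, shows that
$$\langle\Xi^\pm,\theta(w)\rangle\ \text{ are negligible.} \tag{8}$$
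On $\Omega_0$ we have
$$I\{|r_i|\le s\}=I\{|e_i|\le u\}+J_i^+-J_i^- . \tag{9}$$

In the next two lemmas, increments are understood to be zero outside $\Omega_0$.

**Lemma 4.** If $\delta=\delta(e)$ satisfies $|\delta|\le t_0$ and vanishes outside $\Omega_0$, then
$$E[L_{s+\delta}(\tilde v)-L_s(\tilde v)]\le-c\,En\delta^2+C\Lambda .$$

*Proof.* Let $N=\#\{|r_i|\le s\}$. Integrating the derivative of $L_x$ bounds the increment by
$$(2s\delta+\delta^2)(h-N)-u\int_0^{|\delta|}\#\{0<z_i^+\operatorname{sign}\delta<t\}\,dt .$$
By (9) and the definition of $s$,
$$N=(1-\alpha)n+\sum(\Xi_i^+-\Xi_i^-).$$
Apply (8) to $w=(2s\delta+\delta^2)\mathbf 1$. Since $|h-(1-\alpha)n|\le1$ and $|\delta|\le\varepsilon n\delta^2+1/(\varepsilon n)$, the first term has mean at most $\varepsilon En\delta^2+C_\varepsilon\Lambda$ for every $\varepsilon>0$. By Lemma 3(d), the integral has mean at least $c_1En\delta^2/2-C\Lambda$. $\square$

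**Lemma 5.** If $w=w(e)\in V$ vanishes outside $\Omega_0$, then
$$E[L_s(\tilde v+w)-L_s(\tilde v)]\ge c\,ED(w)-C\Lambda .$$

*Proof. Truncation.* Write $\theta_i=\theta(w_i)$. On $\Omega_0$ we have $s\le1/4$ and $s^2\le2u^2$, so
$$\rho_s(r_i-w_i)\ge\rho_s(r_i-\theta_i)-2u^2I\{|w_i|\ge1\}\big(I\{|e_i|>\tfrac12\}+I\{|\tilde v_i|>\tfrac14\}\big).$$
Use (2), and (6) with $t=1$ for $w$ and $-w$. The subtracted terms sum to at most $\frac12c_0u^2D(w)$ plus a negligible quantity.

Let $\psi_s(x)=xI\{|x|\le s\}$. For $\theta_i\ge0$,
$$\rho_s(r_i-\theta_i)-\rho_s(r_i)=-2\theta_i\psi_s(r_i)+\theta_i^2-2\int_0^{\theta_i}\Gamma_i(t)\,dt, \tag{10}$$
where
$$\Gamma_i(t)=\int_0^tI\{|r_i-x|>s\}\,dx+sI\{0<z_i^+\le t\}+sI\{0\le z_i^-<t\}.$$
Let $\bar\Gamma(t)$ be the mean of the same expression with $(e_i,u)$ in place of $(r_i,s)$. Then $G(x)=x^2-2\int_0^x\bar\Gamma(t)\,dt$ for $x\ge0$.

*The nonlinear terms.* For small $\eta>0$ and $t\le1$,
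$$\Gamma_i(t)\le\int_0^tI\{|e_i-x|>u-\eta\}\,dx+(u+\eta)\sum_\pm I\{z_i^\pm\in[0,t]\}+2I\{\mu_i>\eta\}.$$
Apply Remark 1 to the first term and Lemma 3(a) to the second. Their centring constants add up to at most $\bar\Gamma(t)+C\eta t$. Also $E\#\{\mu_i>\eta\}\le C_\eta\Lambda$. Negative coordinates are treated by reflecting all the errors.

Since $\eta$ is arbitrary, the nonlinear terms of (10), summed over all $i$, are at least $\sum G(\theta_i)$ minus a negligible quantity. Moreover $\sum G(\theta_i)\ge c_0u^2D(w)$.

*The linear term.* It remains to show that $\langle\psi_s(r),\theta(w)\rangle$ is negligible. Put $\iota_i=I\{|e_i|\le u\}-(1-\alpha)$. If $J_i^\pm\ne0$, then $|e_i\mp u|\le\mu_i$ and $|r_i\mp u|\le2\mu_i$. Multiplying (9) by $r_i$ therefore gives
$$\psi_s(r_i)=[\psi(e)-\Pi\psi(e)]_i+u(\Xi_i^++\Xi_i^-)-\iota_i\tilde v_i^\circ+\Delta_i, \tag{11}$$
with
$$|\Delta_i|\le C\lambda_i+2\mu_i\sum_\pm I\{|e_i\mp u|\le\mu_i\}.$$
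Conditioning on $\mu_i^\circ$ gives $E\|\Delta\|^2\le C\Lambda$, so $\Delta$ contributes a negligible amount. So do the first two terms of (11), by Lemma 2 and (8).

For the third term we use the usual decoupling of bilinear forms. Let $S$ be an independent uniform random subset of $\{1,\dots,n\}$, and put $v_i^S=\kappa^{-1}\sum_{j\notin S}\Pi_{ij}\psi(e_j)$. Then
$$\iota_i\tilde v_i^\circ=4E\big[I\{i\in S\}\,\iota_iv_i^S\mid e\big].$$
Given $S$ and $(e_j)_{j\notin S}$, the variables $I\{i\in S\}\iota_i\theta(v_i^S)$ are independent, centred and bounded by 1. Their unconditional second moments are at most $C\lambda_i$, so Lemma 2 applies. Replacing $v_i^S$ by $\theta(v_i^S)$ costs at most $CE\sum|v_i^S|^3\le C\Lambda$. $\square$

**Theorem 1.** Under Assumptions $\mathcal A$ there is $C=C(f,\alpha)$ such that, for every $n$, $p$ and design,
$$E\,D(\hat v-\tilde v)\le C\sum_{i=1}^n\ell_i^{3/2}.$$

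*Proof.* On $\Omega_0$ let $\delta$ be the point of $[-t_0,t_0]$ nearest to $T(\tilde v)-s$, and let $\delta=0$ elsewhere. The increment in Lemma 4 is then nonnegative. Hence both its mean and $En\delta^2$ are at most $C\Lambda$. For $\Omega_1=\Omega_0\cap\{|T(\tilde v)-s|<t_0\}$ this gives
$$nP(\Omega_1^c)\le C\Lambda,\qquad E\big[(L(\tilde v)-L_s(\tilde v))I\{\Omega_1\}\big]\le C\Lambda .$$
On $\Omega_1$ we have $L_s(\hat v)\le L(\hat v)\le L(\tilde v)$. Lemma 5, applied to $w=(\hat v-\tilde v)I\{\Omega_1\}$, yields $ED(w)\le C\Lambda$. Outside $\Omega_1$ use $D\le n$. $\square$

**Corollary 1.** Let $\sigma_\alpha^2=E\psi(e_1)^2/\kappa^2$. Under Assumptions $\mathcal A$, for every design,
$$|E\,D(\hat v)-\sigma_\alpha^2\,p|\le C\sqrt{p\Lambda}.$$

*Proof.* We have $E\|\tilde v\|^2=\sigma_\alpha^2p$ and $0\le\|\tilde v\|^2-D(\tilde v)\le\sum|\tilde v_i|^3$. The last sum has mean at most $C\Lambda$. Now use Theorem 1, the triangle inequality for $(ED)^{1/2}$, and $\Lambda\le p$. $\square$

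**Theorem 2.** Under Assumptions $\mathcal A$ there is $c=c(f,\alpha)>0$ such that, for every design with $p\le cn$,
$$E\,D(\hat v-\tilde v)\ge c\sum_{i=1}^n\ell_i^{3/2}.$$

*Proof.* Write $\hat w=\hat v-\tilde v$, $\hat r=e-\hat v$ and $\hat T=T(\hat v)$. The idea is that $\tilde v_i$ drops when $e_i$ passes $u$, whereas $\hat v_i$ cannot decrease while case $i$ is retained.

*Step 1: the trimming point.* On $\Omega_0$ let $\delta'$ be the point of $[-t_0,t_0]$ nearest to $\hat T-s$, and let $\delta'=0$ elsewhere. With $k=\rho_{s+\delta'}-\rho_s$,
$$0\le L_{s+\delta'}(\hat v)-L_s(\hat v)=L_{s+\delta'}(\tilde v)-L_s(\tilde v)+\sum[k(r_i-\hat w_i)-k(r_i)].$$
The $i$th summand is at most
$$\min(|\hat w_i|,|\delta'|)\sum_\pm I\{|z_i^\pm|\le|\hat w_i|+|\delta'|\}.$$
Separate the cases $|\hat w_i|\le\varepsilon|\delta'|$, $\ \varepsilon|\delta'|<|\hat w_i|\le1$ and $|\hat w_i|>1$. Lemma 3(b), applied to $\delta'\mathbf 1$ and to $\hat w$, bounds the mean of the sum by
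$$C\varepsilon En\delta'^2+C_\varepsilon(ED(\hat w)+\Lambda).$$
Put $\delta=|\delta'|$ on $\Omega_0$ and $\delta=t_0$ elsewhere. Lemma 4 and Theorem 1 now give
$$En\delta^2\le C\Lambda. \tag{12}$$

*Step 2: small leverages.* Let $b\in(0,1)$ and $\theta_b(x)=b\,\theta(x/b)$. Constants in this step do not depend on $b$. Put $m_i=\frac12(m_i^+)^\circ$ and
$$F_i=I\{0<e_i-u\le m_i\}-I\{0<u-e_i\le m_i\}.$$
Apply Lemma 3(c) twice with $w=\hat w/b$. The centring terms cancel, and we obtain
$$E\sum\theta_b(\hat w_i)F_i\le Cb^{-1}ED(\hat w)+Cb\Lambda. \tag{13}$$

We now bound the left side from below. Fix the errors other than $e_i$, and suppose $\mu_i^\circ\le t_0$ and $0<x\le m_i$. Superscripts $[+]$ and $[-]$ denote evaluation at $e_i=u+x$ and $e_i=u-x$. Put
$$Z_i=\max(|\theta_b(\hat w_i)|,\ b\delta,\ \lambda_i).$$

Suppose that $Z_i^{[+]}$ and $Z_i^{[-]}$ are both at most $c_2bx$, where $c_2$ is a small constant. At both points we then have $\theta_b(\hat w_i)=\hat w_i$, $\ \delta=|\hat T-s|$ and $\hat r_i>0$. Also
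$$\hat r_i-\hat T\le x-2m_i+C\lambda_i+|\hat w_i|+\delta<0 .$$
So case $i$ is retained at both points.

Let $L^*(v)$ be the sum of the $h-1$ smallest squared residuals among the other cases. At each of the two points, $\hat v$ minimizes $L^*(v)+(e_i-v_i)^2$. Adding the two resulting inequalities gives $\hat v_i^{[+]}\ge\hat v_i^{[-]}$. On the other hand,
$$\tilde v_i^{[-]}-\tilde v_i^{[+]}=\ell_i(u-x)/\kappa\ge u\ell_i/2 .$$
Therefore, whether or not the supposition on $Z_i$ holds,
$$\theta_b(\hat w_i^{[+]})-\theta_b(\hat w_i^{[-]})\ge\frac{u\ell_i}2-3\sum_\pm Z_i^{[\pm]}I\{Z_i^{[\pm]}>c_2bx\}. \tag{14}$$

Multiply (14) by $f(u+x)$, which lies between $f(u)/2$ and $f(u-x)$. Integrate over $0<x\le m_i$, take expectations on $\{\mu_i^\circ\le t_0\}$, and sum over $i$.

The subtracted terms contribute at most
$$3E\sum Z_iI\{|e_i-u|<Z_i/(c_2b)\}\le Cb^{-1}\Big(ED(\hat w)+\sum\lambda_i^2\Big)+Cb\Lambda .$$
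Here we treated the three entries of the maximum separately, using (12) and Lemma 3(b) with zero shift for $\hat w/b$ and $\delta\mathbf 1$.

The left side differs from that of (13) in two ways. First, the event $\mu_i^\circ>t_0$ was omitted, at a cost of at most $b\sum P(\mu_i^\circ>t_0)\le Cb\Lambda$. Second, $f(u-x)$ was replaced by $f(u+x)$, at a cost of at most
$$CE\sum|\theta_b(\hat w_i)|\,|m_i|\,I\{|e_i-u|\le|m_i|\}\le Cb^{-1}ED(\hat w)+Cb\Lambda .$$

For the main term, let $\ell_i\le1/2$. Since $\psi(e_j)$ and $I\{|e_j|\le u\}$ are uncorrelated, $Em_i^2\ge c\lambda_i$. Also $Em_i=0$ and $Em_i^4\le C\lambda_i^2$, so Hölder's inequality gives $E\max(m_i,0)\ge c\sqrt{\lambda_i}$. Restricting to $\mu_i^\circ\le t_0$ loses at most $C\lambda_i$. Hence the main term is at least $c\Lambda-C\sum\lambda_i^2$.

Comparing with (13) and choosing $b$ small, we obtain
$$\Lambda\le C\Big(ED(\hat w)+\sum\lambda_i^2\Big).$$
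If $1/n\le\gamma$, then $\sum\lambda_i^2\le C\sqrt\gamma\,\Lambda+4\#\{\ell_i>\gamma\}$. The condition $1\le p\le cn$ lets us assume that $n$ is large. So for a small fixed $\gamma>0$,
$$\Lambda\le C\big(ED(\hat w)+\#\{\ell_i>\gamma\}\big). \tag{15}$$

*Step 3: large leverages.* Fix $t\in(0,t_0/5)$ with $(1-\gamma)(u+7t)^2<(u-2t)^2$. Let $H$ be a set of $h$ cases retained by $\hat v$. Let $\Omega_2$ be the event that $\hat T\le u+t$ and more than $(u+7t)^2/t^2$ indices $j\in H$ satisfy $|\hat r_j|\ge u-t$.

For some $c_3>0$, except with exponentially small probability,
$$\#\{|e_j|\le u+t/2\}\ge h+2c_3n,\qquad\#\{|e_j|<u-t/2\}\le h-2c_3n .$$
By Corollary 1, $\#\{|\hat v_j|>t/2\}\le c_3n$ except with probability at most $Cp/n$. Thus $P(\Omega_2^c)\le Cp/n$.

Let $\ell_i>\gamma$. Convolutions of symmetric unimodal distributions are symmetric unimodal (Wintner's theorem, see [5]). This applies to $\tilde v_i^\circ$, whose variance is bounded. Hence $P(|\tilde v_i^\circ|\le t)\ge c$, and the event
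$$|\tilde v_i^\circ|\le t,\qquad u+4t<e_i<u+5t$$
has probability at least a positive constant.

On its intersection with $\Omega_2$ we claim that $|\hat w_i|>t$. Otherwise $u+2t<\hat r_i<u+7t$, so $i\notin H$. Let $y$ be $\hat r_i$ times the $i$th column of $\Pi$. Since $\|y\|\le u+7t$, some $j\in H$ has $|\hat r_j|\ge u-t$ and $|y_j|\le t$.

Evaluate the sum of squares over $(H\cup\{i\})\setminus\{j\}$ at $\hat v+y$. The normal equations on $H$ and the identity $\sum_{l\ne i}\Pi_{il}^2=\ell_i(1-\ell_i)$ give
$$L(\hat v+y)\le L(\hat v)+(1-\ell_i)\hat r_i^2-(u-2t)^2<L(\hat v).$$
This contradiction proves the claim.

If $p/n$ is small enough, it follows that $P(|\hat w_i|>t)\ge c$ for every $i$ with $\ell_i>\gamma$. So $\#\{\ell_i>\gamma\}\le C\,ED(\hat w)$, and (15) completes the proof. $\square$

**Corollary 2.** Let Assumptions $\mathcal A$ hold, and consider any sequence of designs with $p=o(n)$.

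(i) The remainder is of smaller order than the linear term, in the sense that $ED(\hat v-\tilde v)=o(p)$, if and only if
$$\#\{i:\ell_i>\gamma\}=o(p)\quad\text{for every }\gamma>0 .$$
In that case $ED(\hat v)\sim\sigma_\alpha^2p$.

(ii) We have $ED(\hat v-\tilde v)\to0$ if and only if $\Lambda\to0$. In that case $\|\hat v-\tilde v\|=O_p(\sqrt\Lambda)$, and for any nonzero vectors $a_n\in R^p$,
$$\frac{a_n^T(\hat\beta-\beta^0)}{\sqrt{a_n^T(X^TX)^{-1}a_n}}\ \to\ N(0,\sigma_\alpha^2)\quad\text{in distribution.}$$

*Proof.* For (i), combine Theorems 1 and 2 and Corollary 1 with
$$\gamma^{3/2}\#\{\ell_i>\gamma\}\le\Lambda\le\sqrt\gamma\,p+\#\{\ell_i>\gamma\}.$$
For (ii), recall that $D(v)<1$ implies $D(v)=\|v\|^2$. Since $\max\ell_i\to0$, Lindeberg's theorem applies to $\langle y,\tilde v\rangle$ for any unit vectors $y\in V$. $\square$

**Remark 2.** For bounded $p$, both criteria reduce to Huber's condition $\max\ell_i\to0$. If $\max\ell_i=O(p/n)$, then $\Lambda$ has order $p^{3/2}n^{-1/2}$. For such designs the criterion in (i) holds for all $p=o(n)$, and the criterion in (ii) is exactly $p^3=o(n)$. The lower bound concerns the whole vector of fitted values. A particular contrast may have a smaller remainder.

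**Remark 3.** Let $p$ and the sequence $x_1,x_2,\dots$ be fixed, and suppose only that $Q_n=n^{-1}X^TX$ tends to a regular matrix. Then $\max\ell_i\to0$, so
$$\sqrt n(\hat\beta-\beta^0)=\kappa^{-1}Q_n^{-1}n^{-1/2}\sum x_i\psi(e_i)+O_p(\sqrt\Lambda),\qquad\Lambda\to0 .$$
Thus, under our assumptions on the errors, the conclusion of [14] needs neither fourth moments, nor its Assumptions $\mathcal C$, nor a compact parameter set. If $\sum\|x_i\|^3=O(n)$, the last term is $O_p(n^{-1/4})$.

## APPENDIX

We construct a random code for each $w\in U$. Fix $q\in(0,1/2]$ and $\sigma\in(0,1]$. Choose an orthonormal basis of $U$, and let $b_i^T$ be the rows of the basis matrix, so that $\|b_i\|^2\le\lambda_i$.

For $R\subset\{1,\dots,n\}$ put $A=\sum_{i\in R}b_ib_i^T$. Let $W\subset U$ correspond to the eigenvalues of $A$ below $q/2$. Let $W'$ be its orthogonal complement in $U$, and let $k=\dim W$. Define
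$$\ell_i(R)=\sup\Big\{v_i^2:\ v\in U,\ \sum_{j\in R}v_j^2\le1\Big\}\in[0,\infty],$$
$$H=\{i:\ell_i(R)>q^2\},\qquad \omega_i=\min(\ell_i(R),q^2)^{3/2}+(2\lambda_i/q)^{3/2}.$$

Given $w$, let $S=\{i:|w_i|>1\}$. The code has three parts.

1. The set $R$ contains each index outside $S$ independently with probability $q$, and no index of $S$.
2. For $j\in R$ we record $w_j$ plus an independent $N(0,\sigma^2)$ variable. Let $\bar w\in U$ be the least squares fit of smallest norm to these records.
3. Let $\nu$ be the projection of $\bar w-w$ on $W'$. For $i\in H$ we record $\zeta_i$, the value $\theta(w_i+\nu_i)$ rounded down to the grid $-1+\sigma q\mathbb Z$.

For $i\notin H$ put $\zeta_i=\theta(\bar w_i)$. Then $\zeta$, $\bar w$, $\omega$, $H$ and $W$ are functions of the code. Denote its law by $Q_w$, and expectation under this law by $E_w$. Put
$$\varphi_i=|\nu_i|+\sigma q\quad(i\in H),\qquad\varphi_i=|\nu_i|+|\bar w_i-w_i|\quad(i\notin H).$$
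Clearly $|\zeta_i-\theta(w_i)|\le\varphi_i$.

**Lemma A.1.** Let $\varepsilon\in(0,1]$ and $q=\varepsilon/8$. There is a law $Q$ on codes, not depending on $w$, such that
$$\mathrm{KL}(Q_w\|Q)\le B_0/\sigma^2,\qquad E_wk\le B_0,\qquad E_w|H|\le D(w)+B_0,\qquad E_w\sum\omega_i\le B_0 .$$
Here $B_0=\varepsilon D(w)+C_\varepsilon\Lambda$, and $C_\varepsilon$ does not depend on $\sigma$. Moreover, $E_w(\varphi_i^3\mid R)\le C_*\sigma^3\omega_i$ with an absolute constant $C_*$.

*Proof.* Given $R$, the variable $\nu_i$ is centred normal with variance at most $2\sigma^2\lambda_i/q$. If $\ell_i(R)<\infty$, then $\bar w_i-w_i$ is centred normal with variance $\sigma^2\ell_i(R)$. This proves the last statement.

Call a quantity *small* if it is at most $\gamma D(w)+C_{\gamma,q}\Lambda$ for every $\gamma>0$. Since $\lambda_i\le\gamma+\gamma^{-1/2}\lambda_i^{3/2}$, the sum $\sum_{i\in S}\lambda_i$ is small. In the Frobenius norm,
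$$E_wk\le4E_w\|A/q-\mathrm{Id}\|_F^2\le\frac4q\sum_i\lambda_i^2+4\sum_{i\in S}\lambda_i ,$$
so $E_wk$ is small.

For $i\in R$ we have $\ell_i(R)=b_i^TA^+b_i$, where $A^+$ is the pseudoinverse. The part coming from $W'$ is at most $2\lambda_i/q$. The parts coming from $W$ lie in $[0,1]$, and their sum over $R$ is at most $k$. Hence $E_w\sum_{i\in R}\ell_i(R)^{3/2}$ is small.

For $i\notin R$ we have $\ell_i(R\cup\{i\})=\ell_i(R)/(1+\ell_i(R))$, read as 1 when $\ell_i(R)=\infty$. So for every $i$,
$$\min(\ell_i(R),1)\le2\ell_i(R\cup\{i\}).$$
The right side is independent of $I\{i\in R\}$. Therefore
$$E_w\sum_{i\notin S}\min(\ell_i(R),1)^{3/2}\le\frac3q\,E_w\sum_{i\in R}\ell_i(R)^{3/2},$$
which is small. Up to small terms, it follows that $E_w|H|\le D(w)$ and $E_w\sum\omega_i\le q^3D(w)$.

The vector $w+\nu$ lies in $\bar w+W$. Given the first two parts of the code, the third is thus determined by $N\le2|H|/(\sigma q)$ affine inequalities on a space of dimension $k$. These have at most $\sum_{j\le k}\binom Nj$ patterns (see [7, Chapter 4]). For $x\in(0,1]$, the logarithm of this number is at most $xN+k\log(1/x)$. We take $x=\sigma q^2/2$.

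Under $Q$, let $R$ contain every index independently with probability $q$. Let the records be independent $N(0,\sigma^2)$ variables, and let the third part be uniform on its possible values. The chain rule gives
$$\mathrm{KL}(Q_w\|Q)\le2q|S|+\frac{qD(w)}{2\sigma^2}+qE_w|H|+\log\frac2{\sigma q^2}\;E_wk\ \le\ B_0/\sigma^2 .\qquad\square$$

We use the code as follows. Suppose a random function $\Phi$ of the code satisfies $Ee^\Phi\le1$ for each fixed code. The Donsker–Varadhan inequality states that $E_w\Phi\le\mathrm{KL}(Q_w\|Q)+\log\int e^\Phi dQ$. By Jensen's inequality, every random $w\in U$ then satisfies
$$E\,E_w\Phi\le E\,\mathrm{KL}(Q_w\|Q). \tag{A.1}$$

*Proof of Lemma 1.* Take $\sigma=t^{2/5}$, and apply Lemma A.1 with a sufficiently small multiple of $\varepsilon^5$ in place of $\varepsilon$. Put
$$y_i=I\{\zeta_i>(1-\varepsilon)t\}+\min\big(1,\ C_*\sigma^3\omega_i/(\varepsilon t)^3\big),\qquad a(w)=E_wy .$$
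The second summand bounds the conditional probability, given $R$, that $\varphi_i\ge\varepsilon t$. Since $\sigma^3/t^3=t^{-9/5}$, both parts of (3) follow. Inequality (4) is (A.1) with $\Phi=\langle y,Z\rangle$. $\square$

*Proof of Lemma 2.* Let $\eta\in(0,1)$, and apply Lemma A.1 with $\sigma=1$ and $\varepsilon=\eta^3$. Put $M=H\cup\{i:|\bar w_i|>1/2\}$. Then
$$|M|\le|H|+16D(w)+64\sum\varphi_i^3 .$$
Define
$$\Delta_i=\theta(w_i)-\zeta_i+\nu_i\quad(i\in M),\qquad\Delta_i=\theta(w_i)-w_i\quad(i\notin M).$$
On $M$ we have $|\Delta_i|\le2\varphi_i$. Outside $M$, $\Delta_i\ne0$ implies $\varphi_i\ge\max(1/2,|\Delta_i|)$. Hence
$$E_w\big(\|\Delta\|_1+\|\Delta\|^2\big)\le CE_w\Big(\eta|M|+\eta^{-2}\sum\varphi_i^3\Big)\le C\eta D(w)+C_\eta\Lambda. \tag{A.2}$$

Write $w=y+w'$ with $y\in W$ and $w'\in W'$. The vector $w'+\nu$ is the projection of $\bar w$ on $W'$, so the code determines it. The vector $\theta(w)-\Delta-w'$ equals $y$ outside $M$ and $\zeta-(w'+\nu)$ on $M$. Consequently
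$$x=(\mathrm{Id}-\Pi_U)(\theta(w)-\Delta)$$
lies in an affine space $x_0+\mathcal L$ determined by the code, with $\dim\mathcal L\le k$. We may take $x_0\perp\mathcal L$. Also $\|x\|^2\le2D(w)+2\|\Delta\|^2$. Maximizing over this affine space gives
$$\langle\xi,x\rangle-\eta\|x\|^2\le\Psi:=\langle\xi,x_0\rangle-\eta\|x_0\|^2+\|\Pi_{\mathcal L}\xi\|^2/(4\eta).$$

Averaging the hypothesis on $\xi$ over a Gaussian vector in $\mathcal L$ gives $E\exp(\|\Pi_{\mathcal L}\xi\|^2/4)\le2^{k/2}$. By the Cauchy–Schwarz inequality, $E\exp(\eta\Psi/2-k)\le1$ for each fixed code. Thus (A.1) yields $E\,E_w\Psi\le4EB_0/\eta$.

Furthermore,
$$\langle\xi-\Pi_U\xi,\Delta\rangle\le2\|\Delta\|_1+\|\Delta\|^2+\sum|(\Pi_U\xi)_i|^3 ,$$
and the last sum has mean at most $C\Lambda$. Together with (A.2), these bounds give
$$E\langle\xi-\Pi_U\xi,\theta(w)\rangle\le C\eta\,ED(w)+C_\eta\Lambda .$$
This is the first statement. The second follows from $\langle\Pi_U\xi,\theta(w)\rangle\le\eta D(w)+\|\Pi_U\xi\|^2/(4\eta)$ and $E\|\Pi_U\xi\|^2\le K\sum\lambda_i^{3/2}$. $\square$

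## REFERENCES

[1] J.-Y. Audibert and O. Catoni: Robust linear least squares regression. Ann. Statist. 39 (2011), 2766–2794.

[2] Y. Baraud, L. Birgé and M. Sart: A new method for estimation and model selection: ρ-estimation. Invent. Math. 207 (2017), 425–517.

[3] P. Čížek: Least trimmed squares in nonlinear regression under dependence. J. Statist. Plann. Inference 136 (2006), 3967–3988.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford: Uniform sampling for matrix approximation. In: Proc. ITCS 2015, 181–190.

[5] S. Dharmadhikari and K. Joag-Dev: Unimodality, Convexity, and Applications. Academic Press, 1988.

[6] T. d'Orsi, G. Novikov and D. Steurer: Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

[7] R. M. Dudley: Uniform Central Limit Theorems. Cambridge University Press, 1999.

[8] X. He and Q.-M. Shao: On parameters of increasing dimensions. J. Multivariate Anal. 73 (2000), 120–135.

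[9] P. J. Huber: Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1 (1973), 799–821.

[10] J. Jurečková and P. K. Sen: A second-order asymptotic distributional representation of M-estimators with discontinuous score functions. Ann. Probab. 15 (1987), 814–823.

[11] T. Liang, A. Rakhlin and K. Sridharan: Learning with square loss: localization through offset Rademacher complexity. In: Proc. COLT 2015.

[12] P. J. Rousseeuw: Least median of squares regression. J. Amer. Statist. Assoc. 79 (1984), 871–880.

[13] E. Smucler: Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

[14] J. Á. Víšek: The least trimmed squares. Part I: Consistency. Part II: √n-consistency. Part III: Asymptotic normality. Kybernetika 42 (2006), 1–36, 181–202, 203–224.

[15] Y. Zuo: Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460.
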